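# A Short Consistency Proof for Linear System Identification Under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xing, Gravell, He, Johansson and Summers showed that a linear system with multiplicative noise can be identified from many finite trajectories by least squares on its first and second moments. The hard part of their theorem is that randomly designed inputs give two regression matrices full rank. This note derives both rank conditions from one short lemma, proved by freezing all inputs but one. The proof uses no determinants, no zero sets of polynomials and no construction of an exciting input. It works at the smallest possible trajectory length and does not need the design to have a density.

## I. Introduction

Noise that multiplies the state or input changes the optimal feedback law [1], so identification must recover its second moments as well as the nominal dynamics. Xing et al. [2] proposed a two-stage least-squares method for this task. They proved it consistent for almost every input design, provided the first and second moment dynamics are controllable. Consistency follows from the law of large numbers once two moment matrices, $\mathbf Z$ and $\mathbf D$, are known to have full row rank.

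The first issue is the rank of $\mathbf Z$, the state-input matrix of the first moments. The proof in [2] orders a basis taken from the controllability matrix, selects a minor through a multi-case index formula, and computes the coefficient of one monomial in that minor. It then uses the fact that a nonzero polynomial vanishes only on a null set. Another route is the fundamental lemma of Willems et al. [3], together with a proof that random inputs are persistently exciting. The shortest argument I know is van Waarde's [4, Theorem 1 and Remark 1], which builds on Hautus [5]. It shows that if the current input cannot raise the rank, then the past states span an invariant subspace containing the input directions. Hence $n+m$ Gaussian inputs suffice for $n$ states and $m$ input channels.

The second issue is the rank of $\mathbf D$, the corresponding matrix of second moments. These moments obey a recursion with a time-varying forcing term. Forcing invalidates both the fundamental lemma [6, Example 1] and the invariance argument (Section IV). Either route can be repaired by a further argument: the forced determinant is a polynomial whose top-degree part is the unforced determinant with zero initial state, so its zero set is null. The polynomial step is thus still needed after an exciting input has been found.

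This note makes two contributions.

- It replaces both steps, the existence of an exciting input and the passage to almost every input, by a single conditioning argument (Lemma 1). For $\mathbf Z$ alone, this is about as long as the argument of [4]. The simplification is that initial states and forcing play no role in it, so it also settles $\mathbf D$ with nothing added.
- It obtains the rank and consistency theorems of [2] at full strength, with optimal rollout lengths, for independent design variables that give probability zero to every affine hyperplane.

Proving independence one column at a time by avoiding a hyperplane is classical for independent vectors [7], and is also the idea of [4, Remark 1]. The step I believe to be new is to enlarge the span of the earlier columns until it no longer depends on a chosen *past* input. The algorithm, the moment equations and the final limiting argument are from [2]. The journal version [8] of that paper already sharpens the rollout lengths, so no priority is claimed for them. I have not examined the appendix proofs of [8], and the comparison above does not cover them.

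Section II describes the model, and Section III gives the algorithm and results. Section IV illustrates the argument, and Section V concludes. The main proofs are in Appendices A–C.

***Notation.*** The column space of a matrix $M$ is $\operatorname{im}M$, and its pseudoinverse is $M^\dagger$. For symmetric $M$, the vector $\operatorname{vech}M$ lists the entries on and below the diagonal, column by column. Put $\tilde n=n(n+1)/2$ and $\tilde m=m(m+1)/2$.

A random vector $v$ is *diffuse* if $\mathbb P\{a^\top v=b\}=0$ for every vector $a\ne0$ and scalar $b$. A random symmetric matrix is diffuse if its vech is. Translation preserves this property. Every distribution with a density is diffuse, including the non-degenerate Gaussian and Wishart distributions.

## II. Problem Formulation

The system is

$$x_{t+1}=(A+\bar A_t)x_t+(B+\bar B_t)u_t, \tag{1}$$

with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$ and unobserved noise matrices $\bar A_t,\bar B_t$. A *design* consists of vectors $\nu_t\in\mathbb R^m$ and positive semidefinite $m\times m$ matrices $\bar U_t$, for $0\le t<\ell$. It is chosen once and then used for $n_r$ *rollouts* of length $\ell$, indexed by a superscript $(k)$. The sampling model of [2] is assumed throughout.

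**Assumption 1.** Given the design, all the variables $x_0^{(k)},u_t^{(k)},\bar A_t^{(k)},\bar B_t^{(k)}$ are mutually independent, and $u_t^{(k)}\sim\mathcal N(\nu_t,\bar U_t)$. The laws of $x_0^{(k)}$, $\bar A_t^{(k)}$ and $\bar B_t^{(k)}$ have finite second moments and do not depend on $k$, $t$ or the design. The noise matrices have mean zero.

**Problem.** Recover $A$, $B$ and the identifiable second moments of the noise as $n_r\to\infty$, with $\ell$ fixed.

## III. Least-Squares Identification from Multiple Trajectories

### A. Algorithm Design

Fix a design and set

$$\mu_t=\mathbb E\{x_t\},\qquad X_t=\operatorname{vech}\mathbb E\{x_tx_t^\top\},\qquad U_t=\operatorname{vech}(\bar U_t+\nu_t\nu_t^\top).$$

Define $\tilde A$ and $\tilde\Sigma_A'$ by their action on symmetric matrices $M$:

$$\tilde A\operatorname{vech}M=\operatorname{vech}(AMA^\top),\qquad \tilde\Sigma_A'\operatorname{vech}M=\operatorname{vech}\mathbb E\{\bar A_tM\bar A_t^\top\}.$$

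Define $\tilde B$ and $\tilde\Sigma_B'$ likewise from $B$ and $\bar B_t$. These are the matrices of the same names in [2].

The variables $x_t,u_t,\bar A_t,\bar B_t$ are mutually independent, so induction on $t$ shows that $x_t$ has finite second moments. Take expectations of (1) and of its outer product with itself. Terms in which either noise matrix occurs exactly once vanish, leaving

$$\mu_{t+1}=A\mu_t+B\nu_t, \tag{2}$$

$$X_{t+1}=(\tilde A+\tilde\Sigma_A')X_t+(\tilde B+\tilde\Sigma_B')U_t+\eta_t, \tag{3}$$

where

$$\eta_t=\operatorname{vech}\big(A\mu_t\nu_t^\top B^\top+B\nu_t\mu_t^\top A^\top\big).$$

In [2], $\eta_t$ is written $K_{BA}W_t+K_{AB}W_t'$. The noise enters (3) only through $\tilde\Sigma_A'$ and $\tilde\Sigma_B'$, which are therefore the quantities to estimate.

**Theorem 1** ([2]). *Index rows and columns by the pairs used in vech. The entry of $\tilde\Sigma_A'$ in row $(i,j)$ and column $(k,l)$ is $\mathbb E\{\bar A_{t,ik}\bar A_{t,jk}\}$ if $k=l$, and $\mathbb E\{\bar A_{t,ik}\bar A_{t,jl}+\bar A_{t,il}\bar A_{t,jk}\}$ otherwise. The same formulas with $\bar B_t$ give $\tilde\Sigma_B'$.*

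*Proof.* Collect the coefficient of $M_{kl}=M_{lk}$ in $\sum_{k,l}\mathbb E\{\bar A_{t,ik}\bar A_{t,jl}\}M_{kl}$. ∎

Put $C_{t+1}=X_{t+1}-\tilde AX_t-\tilde BU_t-\eta_t$, and form

$$\mathbf Y=[\mu_\ell\ \cdots\ \mu_1],\qquad \mathbf Z=\begin{bmatrix}\mu_{\ell-1}&\cdots&\mu_0\\ \nu_{\ell-1}&\cdots&\nu_0\end{bmatrix},$$

$$\mathbf C=[C_\ell\ \cdots\ C_1],\qquad \mathbf D=\begin{bmatrix}X_{\ell-1}&\cdots&X_0\\ U_{\ell-1}&\cdots&U_0\end{bmatrix}.$$

Equations (2) and (3) become

$$\mathbf Y=[A\ \ B]\,\mathbf Z,\qquad \mathbf C=[\tilde\Sigma_A'\ \ \tilde\Sigma_B']\,\mathbf D. \tag{4}$$

The algorithm solves the empirical versions of these equations in turn.

**Algorithm 1** (multiple-trajectory averaging least squares [2]).

1. Choose a design and collect $n_r$ rollouts.
2. For $0\le t\le\ell$, compute
$$\hat\mu_t=\frac1{n_r}\sum_{k=1}^{n_r}x_t^{(k)},\qquad \hat X_t=\frac1{n_r}\sum_{k=1}^{n_r}\operatorname{vech}\big(x_t^{(k)}x_t^{(k)\top}\big).$$
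3. Form $\hat{\mathbf Y},\hat{\mathbf Z}$ with $\hat\mu_t$ in place of $\mu_t$. Set
$$[\hat A\ \ \hat B]=\hat{\mathbf Y}\hat{\mathbf Z}^\top(\hat{\mathbf Z}\hat{\mathbf Z}^\top)^\dagger.$$
4. Form $\hat{\mathbf C},\hat{\mathbf D}$ with $\hat\mu_t,\hat X_t,\hat A,\hat B$ in place of $\mu_t,X_t,A,B$, including inside $\tilde A,\tilde B,\eta_t$. Set
$$[\hat\Sigma_A'\ \ \hat\Sigma_B']=\hat{\mathbf C}\hat{\mathbf D}^\top(\hat{\mathbf D}\hat{\mathbf D}^\top)^\dagger.$$

### B. Consistency Analysis

#### 1) Moment Dynamics

A random design gives each equation in (4) a unique solution.

**Theorem 2.** *Let $(A,B)$ be controllable and $\ell\ge n+m$. If the $\nu_t$ are independent and diffuse, then $\mathbf Z$ has full row rank almost surely.*

The proof is in Appendix A.

**Theorem 3.** *Let $(\tilde A+\tilde\Sigma_A',\tilde B+\tilde\Sigma_B')$ be controllable and $\ell\ge\tilde n+\tilde m$. Fix any means $\nu_t$. If the $\bar U_t$ are independent and diffuse, then $\mathbf D$ has full row rank almost surely.*

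The proof is in Appendix B.

**Corollary 1.** *Let both pairs be controllable and $\ell\ge\tilde n+\tilde m$. If all the $\nu_t$ and $\bar U_t$ are mutually independent and diffuse, then $\mathbf Z\mathbf Z^\top$ and $\mathbf D\mathbf D^\top$ are invertible almost surely.*

*Proof.* Theorem 2 applies because $\tilde n+\tilde m\ge n+m$. Theorem 3 applies conditionally on the $\nu_t$. ∎

**Remark 1.** The corresponding theorems of [2] use Gaussian and Wishart designs and require, respectively,

$$\ell\ge\tfrac12mn^2+\tfrac12mn+m+1,\qquad \ell\ge\tfrac12m^2n^4+\tfrac12m^2n^2+m^2+1.$$

These thresholds exceed $n+m$ and $n^2+m^2\ge\tilde n+\tilde m$, so those theorems are special cases of the ones above. The lengths in Theorems 2 and 3 cannot be reduced, since they equal the numbers of rows of $\mathbf Z$ and $\mathbf D$.

#### 2) Consistency

**Theorem 4.** *For every fixed design with $\mathbf Z\mathbf Z^\top$ and $\mathbf D\mathbf D^\top$ invertible, Algorithm 1 satisfies*

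$$(\hat A,\hat B)\to(A,B),\qquad(\hat\Sigma_A',\hat\Sigma_B')\to(\tilde\Sigma_A',\tilde\Sigma_B')$$

*almost surely as $n_r\to\infty$. Under the hypotheses of Corollary 1, these limits hold with probability one over the design and the rollouts together.*

The proof is in Appendix C.

**Remark 2.** Singular Wishart designs are also covered, even those of rank one. Let $\bar U=\sum_{i=1}^r g_ig_i^\top$, where $r\ge1$ and the $g_i\sim\mathcal N(0,V)$ are independent with $V\succ0$. A nonzero linear functional of $\operatorname{vech}\bar U$ has the form $\operatorname{tr}(M\bar U)$ with $M\ne0$ symmetric. Diagonalizing $V^{1/2}MV^{1/2}$ expresses it as a nontrivial linear combination of independent chi-squared variables. It therefore has no atoms, and $\bar U$ is diffuse.

## IV. An Illustrative Example

A scalar example, similar to [6, Example 1], shows why the proof looks at past inputs. Take $y_{t+1}=v_t-1$ and $y_0=0$. The first two state-input columns are

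$$z_0=\begin{bmatrix}0\\v_0\end{bmatrix},\qquad z_1=\begin{bmatrix}v_0-1\\v_1\end{bmatrix}.$$

If $v_0=1$, no choice of the current input $v_1$ raises the rank, although the system is controllable and $z_0\ne0$. So the step-by-step guarantee of [4] does not survive forcing.

One should vary $v_0$ instead. This moves $z_0$, but only within the vertical axis. It moves $z_1$ across that axis, which $z_1$ meets for just one value of $v_0$. The general proof does the same: it varies the most recent input whose effect on the new column points out of the span of the old columns.

## V. Conclusions

Both rank conditions behind the consistency theorem of [2] follow from one conditioning argument. The whole proof needs only elementary linear algebra, Fubini's theorem and the strong law of large numbers. A natural next question is whether the same argument gives useful lower bounds on the smallest singular values of $\mathbf Z$ and $\mathbf D$.

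## Appendix A: Proof of Theorem 2

**Lemma 1.** *Let $F\in\mathbb R^{p\times p}$ and $G\in\mathbb R^{p\times q}$ form a controllable pair, and let*

$$y_{t+1}=Fy_t+Gv_t+w_t,$$

*where $y_0$ and the $w_t$ are deterministic and the $v_t$ are independent and diffuse. Then the vectors $z_t=\begin{bmatrix}y_t\\v_t\end{bmatrix}$, $0\le t<p+q$, are linearly independent almost surely.*

*Proof.* Solving the recursion gives, with deterministic $c_t$,

$$z_t=c_t+\sum_{i=0}^tH_iv_{t-i},\qquad H_0=\begin{bmatrix}0\\I_q\end{bmatrix},\qquad H_i=\begin{bmatrix}F^{i-1}G\\0\end{bmatrix}\quad(i\ge1). \tag{5}$$

Fix $t<p+q$ and let $S=\operatorname{span}\{z_0,\dots,z_{t-1}\}$, with $S=\{0\}$ if $t=0$. It suffices to show that $\mathbb P\{z_t\in S\}=0$.

The spaces $\operatorname{im}[G\ \cdots\ F^{i-1}G]$ grow strictly with $i$ until they become $F$-invariant, and then they equal $\mathbb R^p$ by controllability. Hence

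$$\operatorname{rank}[H_0\ \cdots\ H_t]\ \ge\ q+\min(t,p)\ >\ t\ \ge\ \dim S. \tag{6}$$

For $0\le j\le t$, define the subspace and event

$$S_j=S+\sum_{i<j}\operatorname{im}H_i,\qquad E_j=\{z_t\in S_j\ \text{ and }\ \operatorname{im}H_j\not\subseteq S_j\}.$$

By (6), every outcome has a first $j\le t$ with $\operatorname{im}H_j\not\subseteq S$, and $S_j=S$ for that $j$. Thus

$$\{z_t\in S\}\subseteq E_0\cup\dots\cup E_t.$$

Now fix any $j\le t$ and freeze all inputs except $v_{t-j}$. By (5), this input enters $z_0,\dots,z_{t-1}$ only through $H_0,\dots,H_{j-1}$. **Therefore $S_j$ does not depend on $v_{t-j}$**, while $z_t=c+H_jv_{t-j}$ for a constant vector $c$. If $\operatorname{im}H_j\subseteq S_j$, then $E_j$ cannot occur. Otherwise choose $\xi\perp S_j$ with $\xi^\top H_j\ne0$. Then $E_j$ forces

$$\xi^\top H_jv_{t-j}=-\xi^\top c,$$

which has probability zero because $v_{t-j}$ is diffuse. The event $E_j$ is measurable, being defined by rank conditions, so independence and Fubini's theorem give $\mathbb P(E_j)=0$. ∎

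*Proof of Theorem 2.* Apply Lemma 1 to (2), with $(y_t,v_t,w_t)=(\mu_t,\nu_t,0)$. Almost surely, $\mathbf Z$ has $n+m$ linearly independent columns. ∎

## Appendix B: Proof of Theorem 3

With the $\nu_t$ fixed, the $\mu_t$ are deterministic by (2), and hence so are the $\eta_t$. The vectors $U_t$ are translates of the $\operatorname{vech}\bar U_t$, so they are independent and diffuse. Apply Lemma 1 to (3), with $(y_t,v_t,w_t)=(X_t,U_t,\eta_t)$. Almost surely, $\mathbf D$ has $\tilde n+\tilde m$ linearly independent columns. ∎

## Appendix C: Proof of Theorem 4

For a fixed design, the rollouts are i.i.d. with finite second moments. By the strong law of large numbers, almost surely $\hat\mu_t\to\mu_t$ and $\hat X_t\to X_t$ for all $0\le t\le\ell$. Work on this event.

The map $(P,Q)\mapsto PQ^\top(QQ^\top)^\dagger$ is continuous wherever $QQ^\top$ is invertible. Hence, by (4),

$$[\hat A\ \ \hat B]\to\mathbf Y\mathbf Z^\top(\mathbf Z\mathbf Z^\top)^{-1}=[A\ \ B].$$

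The matrices $\hat{\mathbf C},\hat{\mathbf D}$ depend continuously on $\hat\mu_t,\hat X_t,\hat A,\hat B$, so they converge to $\mathbf C,\mathbf D$. By (4) again,

$$[\hat\Sigma_A'\ \ \hat\Sigma_B']\to\mathbf C\mathbf D^\top(\mathbf D\mathbf D^\top)^{-1}=[\tilde\Sigma_A'\ \ \tilde\Sigma_B'].$$

Under the hypotheses of Corollary 1, this applies to almost every design. Integrating over the design gives the last assertion. ∎
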